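# Asynchronous two-stage methods for elliptic problems without sign conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Asynchronous two-stage methods with overlapping blocks are studied for symmetric matrices which are local, have zero interior row sums, and are spectrally equivalent to the Dirichlet Laplacian on a quasi-uniform mesh. These include finite element matrices of any fixed degree, which need not be monotone or $H$-matrices. The domain and the subdomains are boxes, the weights vary over a fixed number of mesh layers, and the inner iteration is a local relaxation such as SOR with fixed $\omega\in(0,2)$. For $n$ unknowns, an overlap of $C\log n$ layers makes the totally asynchronous method converge for all delays and all numbers of inner iterations. For the outer asynchronous method, a sufficiently large fixed overlap and $C\log n$ inner iterations suffice. The constants are not explicit, but the order $\log n$ is optimal in both theorems. In the totally asynchronous method, additional inner iterations cannot in general replace overlap.

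*Mathematics Subject Classification:* 65F10, 65N55, 65Y05

## 1. Introduction and preliminaries

We are concerned with the parallel solution of a linear system

$$Ax=b \tag{1}$$

of order $n$ which comes from a scalar elliptic boundary value problem. In a two-stage method, each of $q$ processors treats a block of unknowns with some sweeps of an inner iteration. Frommer and Szyld [11] introduced two ways of doing this without synchronization. In the *outer asynchronous* method a processor reads the other blocks once per update. In the *totally asynchronous* method it may read them before every sweep. They proved that both converge, for all delays and all numbers of sweeps, if $A$ is monotone or an $H$-matrix and the splittings satisfy corresponding sign conditions.

Such conditions already fail for quadratic elements in one dimension. For pointwise relaxation the obstruction is real: asynchronous Jacobi converges for all schedules only if $A$ is an $H$-matrix [8]. We show that overlapping two-stage methods need no sign condition, and we determine the order of the overlap and inner work that they need instead.

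Distances are taken in the maximum norm, and $Q(y,r)$ is the open cube of radius $r$ about $y$. A *box* is an open axis-parallel box with integer vertices. Let $\Omega=(0,L)^d$ with an integer $L\ge2$, and let $\Omega_1,\dots,\Omega_q\subseteq\Omega$ be boxes.

Fix $\kappa\ge1$. Take a conforming triangulation of $\Omega$ whose simplices have diameter at most $h$ and contain balls of radius $h/\kappa$. It need not fit the subdomains. Vectors are indexed by the interior nodes $\alpha,\beta,\dots$ of a Lagrange space of degree at most $\kappa$, and are identified with finite element functions in $H^1_0(\Omega)$. We write $\|v\|_0=\|v\|_{L^2}$ and $\|v\|_1=\|\nabla v\|_{L^2}$.

Let $A_i$ be the principal submatrix of $A$ for the nodes in $\Omega_i$. Let $A_i=F_i-G_i$ be the inner splitting, and put $R_i=F_i^{-1}G_i$. Local vectors and matrices are extended by zero when necessary.

**Definition 1.1.** The matrices $A$ and $F_i$ are *admissible* if

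(a) $A_{\alpha\beta}=(F_i)_{\alpha\beta}=0$ whenever $|\alpha-\beta|>\kappa h$;

(b) $A$ is symmetric and $\kappa^{-1}\|v\|_1^2\le v^TAv\le\kappa\|v\|_1^2$ for all $v$;

(c) $\sum_\beta A_{\alpha\beta}=0$ whenever $\operatorname{dist}(\alpha,\partial\Omega)>\kappa h$;

(d) $|(F_i)_{\alpha\beta}|\le\kappa h^{d-2}$, and the eigenvalues of $F_i+F_i^T-A_i$ are at least $\kappa^{-1}h^{d-2}$.

With a suitable $\kappa$, this covers the stiffness matrix of $-\operatorname{div}(a\nabla u)$ for every measurable, symmetric, uniformly elliptic $a$. It covers SOR with any ordering and any fixed $\omega\in(0,2)$, since then $F_i+F_i^T-A_i=(2/\omega-1)\operatorname{diag}A_i$. It also covers sufficiently damped Jacobi. Conditions (b) and (d) imply $\rho(R_i)<1$; see [3].

The blocks are combined by a smoothed form of the restricted Schwarz weights [6]. Let $\vartheta$ be the continuous function which is $1$ on $[-\frac13,\frac13]$, is $0$ outside $(-\frac23,\frac23)$, and is linear in between. The functions $\theta_y(p)=\prod_k\vartheta(p_k-y_k)$, for $y\in\mathbb Z^d\cap\overline\Omega$, sum to one on $\Omega$. Each such $y$ has an owner $o(y)$, and we assume that

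$$Q(y,\mu)\cap\Omega\subseteq\Omega_{o(y)},\qquad \mu\ge3. \tag{2}$$

We call $\mu$ the *overlap*. A function is multiplied with a vector node by node. For $\alpha\in\Omega_i$ put $(N_ig)_\alpha=-\sum_{\beta\notin\Omega_i}A_{\alpha\beta}g_\beta$.

**Algorithm 1.2.** (Asynchronous two-stage method with overlap)
Given $x_0^{(1)},\dots,x_0^{(q)}$, for $k=1,2,\dots$ put $x_k^{(i)}=x_{k-1}^{(i)}$ if $i\notin J_k$, and otherwise

$$x_k^{(i)}=R_i^{s(i,k)}x^{(i)}_{r(i,0,k)}+\sum_{j=0}^{s(i,k)-1}R_i^jF_i^{-1}\Big(N_i\sum_y\theta_y\,x^{(o(y))}_{r(o(y),j,k)}+b^{(i)}\Big). \tag{3}$$

Here $s(i,k)\ge1$ is the number of sweeps. A *schedule* is a choice of the sets $J_k$ and of indices $r(\ell,j,k)<k$ such that every $i$ lies in infinitely many $J_k$ and $\min_{\ell,j}r(\ell,j,k)\to\infty$. This is the totally asynchronous Algorithm 4.1 of [11], with the unknowns in the overlap duplicated. It is outer asynchronous if $r(\ell,j,k)$ does not depend on $j$. Convergence means that each $x_k^{(i)}$ tends to the restriction of $A^{-1}b$.

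Our main results, Theorems 5.1 and 6.1, provide constants $h_0$ and $C_0$ which depend only on $d$ and $\kappa$. For admissible matrices and $h\le h_0$:

- the outer asynchronous method converges if all $s(i,k)\ge s$ and $\mu+sh^2\ge C_0\log L$;
- the totally asynchronous method converges for all $s(i,k)$ if $\mu\ge C_0\log L$.

A fine mesh on a cube can always be scaled so that $h_0/2\le h\le h_0$. A unit of length is then a fixed number of mesh layers, and $\log L$ is of order $\log n$. The number of subdomains is unrestricted. On large subdomains, $O(\log n)$ sweeps come nowhere near solving the local problems, so the first result is not a perturbation of the method with exact solves.

Theorems 5.2 and 6.2 show that the logarithm is necessary. They also show that the two models, which have the same convergence conditions in [11], behave differently for this class.

The closest earlier results known to us extend [11] to overlapping blocks and to nonlinear problems, under sign conditions or an assumed maximum norm contraction [10, 12, 17]. For general positive definite matrices, the results in [2, 7] use random updates and bounded delays. Lions [16] treated the continuous Schwarz method by the maximum principle. Synchronous finite element Schwarz iterations with exact solves are analyzed without sign conditions in [4, 15]. The weak discrete maximum principle [19] loses a constant factor. We can afford to lose only a factor $1+O(L^{-d/2-2})$, with boundary data that may change at every sweep.

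The idea of the proof is to expand the response of an inner iteration into chains of problems of unit size. In Sect. 2 we show that each such problem preserves a cone. This uses $G$-convergence [20] and compactness in the manner of [1]. In Sect. 3 we show that the response of a long chain, resolved sweep by sweep, is positive up to an exponentially small error. This combines complex cones [18] with the Fourier analysis of signed convolution powers [9, 21]. Section 4 sums over the chains, and Sects. 5 and 6 treat the two asynchronous models.

From now on the matrices are admissible, and $c,C>0$ depend only on $d$ and $\kappa$ unless stated otherwise. We assume $h\le h_0$ and decrease $h_0$ finitely many times. We use the standard estimates

$$\|v\|_0^2\asymp h^d\sum_\alpha|v_\alpha|^2,\qquad h^{d-2}\!\!\sum_{|\alpha-\beta|\le\kappa h}\!\!|v_\alpha-v_\beta|^2\le C\|v\|_1^2,\qquad |A_{\alpha\beta}|\le Ch^{d-2}. \tag{4}$$

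For Lipschitz $\chi$, the nodal product satisfies $\|\chi v\|_1\le C_\chi(\|v\|_0+\|v\|_1)$. It differs from the pointwise product by at most $C_\chi h\|v\|_0$ in $L^2$. Nodal interpolation is denoted by $I_h$.

For boxes $D\subseteq O$, let $Y(D,O)$ be the set of integer points in the closure of $\partial D\cap O$. For an integer point $y\in\overline O$, define

$$\varphi_{O,y}(p)=\Big(\min\big\{\tfrac13-|p-y|,\ \operatorname{dist}(p,\mathbb R^d\setminus O)-\tfrac16\big\}\Big)^+ .$$

**Lemma 1.3.** *(a) If $p\in O\setminus D$, $\operatorname{dist}(p,D)<\frac13$ and $\theta_y(p)\neq0$, then $y\in Y(D,O)$.*

*(b) If $y\in Y(D,O)$, then $\varphi_{O,y}$ does not vanish identically on $\partial D$.*

*Proof.* (a) Since $|y-p|<\frac23$, we have $y\in\overline D$. The point $p$ lies on or beyond the plane of some face of $D$. That open face lies in $O$, and its closure contains $y$.

(b) Move $y$ by $\frac14$ in each tangential direction into an open face of $D$ contained in $O$. The function is positive there. □

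**Lemma 1.4.** *Let $O$ be a box, let $z\in\overline O$ be an integer point, and let $\hat z\in O$ have coordinates $z_k\pm\frac14$. Let $\mathcal A$ be measurable and symmetric with $\kappa^{-1}\le\mathcal A\le\kappa$, let $0\le V\le V_0$, and let $1\le r'<r\le3$. Suppose that $u,\psi\in H^1(Q(z,r))$ are nonnegative, vanish outside $O$, and are annihilated by $-\operatorname{div}\mathcal A\nabla+V$ in $O\cap Q(z,r)$. Then on $Q(z,r')$*

$$c\,u(\hat z)\varphi_{O,z}\le u\le Cu(\hat z),\qquad \psi(\hat z)\,u\le Cu(\hat z)\,\psi ,$$

*with constants which also depend on $r$, $r'$ and $V_0$.*

*Proof.* For $V=0$ these are the Harnack inequality [14], the Carleson estimate and the boundary Harnack principle [5]. In general, extend the coefficients and divide by a positive solution on a larger cube. That solution is bounded above and below by Harnack's inequality, and the quotients solve an equation with $V=0$. □

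## 2. Local problems

We add the box $\Omega_0=\Omega$ to the list, with $F_0$ a suitable multiple of the identity, and enlarge $\kappa$ if necessary. Fix $i$ and put

$$B(\zeta)=(e^{h^2\zeta}-1)F_i+A .$$

For a box $D\subseteq\Omega_i$, let $B_D(\zeta)$ be the principal submatrix for the nodes in $D$. Let $E_D(\zeta)v$ be the vector $u$ which equals $v$ outside $D$ and satisfies $(B(\zeta)u)_\alpha=0$ for $\alpha\in D$. Let $f$ be the load vector of the constant one, so that $f^Tv=\int v$.

Denote by $X_y$ the space of vectors which vanish at all nodes where $\theta_y=0$, with the norm $\|\cdot\|_1$. Norms of operators and functionals on these spaces are written $\|\cdot\|$.

A *step* from $(O,y)$ to $(\Omega_i,z)$ consists of an integer point $z\in\overline{\Omega_i}$, a box $D=\Omega_i\cap Q(z,r)$ with $r\in\{3,8\}$, a choice $O\in\{\Omega,\Omega_i\}$, and a point $y\in Y(D,O)$ with $|y-z|\ge3$. Its operator is

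$$W(\zeta):X_y\to X_z,\qquad W(\zeta)v=\theta_zE_D(\zeta)v .$$

**Lemma 2.1.** *There is $c_0>0$ with the following property. Suppose that $|\operatorname{Re}\zeta|\le c_0$ and $|\operatorname{Im}\zeta|\le\pi h^{-2}$, or that $0\le\zeta\le h^{-2}$. Then, for every step and every $v\in X_y$, the vector $u=E_D(\zeta)v$ is well defined, and*

$$\|u\|_0\le C\|v\|_1,\qquad \|W(\zeta)v\|_1\le C(1+|\zeta|)^{-2}\|u\|_{L^2(Q(z,1))}. \tag{5}$$

*Proof.* Write $B=B(\zeta)$. We first show that, for $w$ supported at nodes in $D$,

$$|w^*Bw|\ge c\big((1+|\zeta|)\|w\|_0^2+\|w\|_1^2\big). \tag{6}$$

For $\zeta=\mathrm i\xi\ne0$, the number $1/(e^{h^2\zeta}-1)$ has real part $-\frac12$. Hence

$$\operatorname{Re}\frac{w^*Bw}{e^{h^2\zeta}-1}=\tfrac12w^*(F_i+F_i^T-A_i)w\ge ch^{-2}\|w\|_0^2,$$

and $|w^*Bw|\ge c|\xi|\|w\|_0^2$. Also $w^*Aw\le|w^*Bw|+C|\xi|\|w\|_0^2$. With Poincaré's inequality this proves (6). A real part of size at most $c_0$ changes $w^*Bw$ by at most $Cc_0\|w\|_0^2$, which can be absorbed. For $\zeta\ge0$, take real parts.

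Applying (6) to $w=u-v$, for which $w^*Bw=-w^*Bv$, gives

$$(1+|\zeta|)\|u-v\|_0^2+\|u-v\|_1^2\le C(1+|\zeta|)\|v\|_1^2. \tag{7}$$

This proves the first bound.

Next let $u$ be any vector, let $0\le\chi\le1$ be Lipschitz, and put $w=\chi u$. Write $\|u\|_\chi$ for the $L^2$ norm on the $(\kappa+1)h$-neighborhood of $\operatorname{supp}\chi$. We claim that

$$|w^*Bw-(\chi w)^*Bu|\le C_\chi\|u\|_\chi\big(\|w\|_1+|\zeta|^{1/2}\|w\|_0+\|u\|_\chi\big). \tag{8}$$

The left side is $|\sum B_{\alpha\beta}(\chi_\alpha-\chi_\beta)u_\beta\bar w_\alpha|$. The part containing $F_i$ is at most $C_\chi h|\zeta|\|u\|_\chi\|w\|_0$, and $h|\zeta|\le C|\zeta|^{1/2}$. In the part containing $A$, symmetry allows us to replace $u_\beta\bar w_\alpha$ by one half of

$$u_\beta\bar w_\alpha-u_\alpha\bar w_\beta=u_\beta(\bar w_\alpha-\bar w_\beta)+\bar u_\beta(w_\beta-w_\alpha)+(\chi_\alpha-\chi_\beta)u_\alpha\bar u_\beta .$$

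Now (4) gives (8).

Return to $u=E_D(\zeta)v$, and let $\chi$ be supported in $Q(z,1)$. Then $\chi u$ is supported at nodes in $D$, and $(\chi^2u)^*Bu=0$. By (6) and (8),

$$(1+|\zeta|)^{1/2}\|\chi u\|_0+\|\chi u\|_1\le C_\chi\|u\|_\chi .$$

Use this with four nested cutoffs, and then with $\theta_z$. □

In view of (5), we fix a constant $S$ such that $\|W(S)\|\le\frac12\,17^{-d}$ for all steps.

We shall consider sequences of problems with $h\to0$, each with a bounded number of consecutive steps. The meshes, the matrices and $L$ may all vary. After an integer translation, the boxes of these steps lie well inside a fixed box $Q_*$. There are only finitely many configurations in $Q_*$. Along a subsequence we may therefore assume that $G=\Omega\cap Q_*$, the box $\Omega_i\cap Q_*$ and the steps are fixed.

**Lemma 2.2.** *Along a further subsequence there is an operator $\mathcal L_\zeta=-\operatorname{div}\mathcal A\nabla+\zeta\varrho$, with $\mathcal A$ symmetric, $\kappa^{-1}\le\mathcal A\le\kappa$ and $c\le\varrho\le C$, for which the following holds in each of the steps. If $\zeta_h\to\zeta\in[0,S]\cup\mathrm i\mathbb R$ within the range of Lemma 2.1, and $v_h\in X_y$ converges weakly to $v$ in $H_0^1(G)$, then*

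$$E_D(\zeta_h)v_h\rightharpoonup\mathcal E(\zeta)v .$$

*Here $\mathcal E(\zeta)v\in v+H^1_0(D)$ solves $\mathcal L_\zeta u=0$ in $D$. Moreover, $B_D(\zeta_h)^{-1}f$ converges weakly to the solution in $H_0^1(D)$ of $\mathcal L_\zeta u=1$.*

*Proof.* Let $V_h$ be spanned by the basis functions supported in $\overline G$. For $g\in H^{-1}(G)$, define $T_hg\in V_h$ by $w^TAT_hg=g(w)$ for all $w\in V_h$. By separability, along a subsequence $T_hg\rightharpoonup Tg$ for all $g$. We have $g(T_hg)=\max_{w\in V_h}(2g(w)-w^TAw)$, and the spaces $V_h$ approximate $H_0^1(G)$. Thus $T$ is the solution operator of a symmetric form $a$ with $\kappa^{-1}\|u\|_1^2\le a(u,u)\le\kappa\|u\|_1^2$.

Suppose that $u_h\in V_h$, that $u_h\rightharpoonup u$, and that $|w^TAu_h|\le C'\|w\|_0$ for all $w$ supported in an open set $U\subseteq G$, with $C'$ independent of $h$. We claim that

$$(I_h\phi)^TAu_h\to a(u,\phi)\qquad\text{for }\phi\in C_c^\infty(U). \tag{9}$$

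Put $g=a(u,\cdot)$ and $d_h=u_h-T_hg$, so that $d_h\rightharpoonup0$. Choose $\chi\in C_c^\infty(U)$ equal to one near $\operatorname{supp}\phi$. By Rellich's theorem,

$$(\chi^2d_h)^TAd_h=(\chi^2d_h)^TAu_h-g(\chi^2d_h)\to0 .$$

Hence (8) with $\zeta=0$ gives $\|\chi d_h\|_1\to0$, and so $(I_h\phi)^TAd_h\to0$. This proves (9). Complex vectors are treated through their real and imaginary parts.

If $u\in C_c^\infty(G)$ is constant near $\operatorname{supp}\phi$, apply (9) to $I_hu$. Definition 1.1(a),(c) yields $a(u,\phi)=0$. By mollification the same holds for compactly supported $H^1$ functions.

For $u\in C_c^\infty(G)$ put $u^\#=\min(u^+,1)$. For $t>0$, this function is constant near the support of $(u-1-t)^+$ and near that of $(u+t)^-$. Letting $t\to0$ gives $a(u^\#,u-u^\#)=0$, so $a(u^\#,u^\#)\le a(u,u)$. Thus $a$ is a strongly local Dirichlet form with core $C_c^\infty(G)$.

By the Beurling–Deny formula [13, Theorem 3.2.3], such a form equals $\sum\int\partial_ju\,\partial_kv\,d\nu_{jk}$ for a symmetric matrix of Radon measures. Insert $u(p)=t^{-1}\chi(p)e^{\mathrm it\,e\cdot p}$, with $e\in\mathbb R^d$, in the bounds for $a$ and let $t\to\infty$. This shows that $d\nu=\mathcal A\,dp$ with $\kappa^{-1}\le\mathcal A\le\kappa$.

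The measures with mass $h^2\sum_\beta(F_i)_{\alpha\beta}$ at $\alpha$ have a weak limit $\varrho\,dp$ along a subsequence, with $|\varrho|\le C$. If $u_h\to u$ in $L^2$ and $\phi\in C_c^\infty(G\cap\Omega_i)$, then

$$h^2(I_h\phi)^TF_iu_h\to\int\varrho\,u\phi .$$

For interpolants of smooth functions this follows from locality. In general it follows from $h^2|w^TF_iu|\le C\|w\|_0\|u\|_0$. Definition 1.1(d) gives $\varrho\ge c$ on $G\cap\Omega_i$.

Finally, the discrete solutions in the statement are bounded in $H^1$ by (6) and (7). Their weak limits have the stated boundary values, and by (9) they solve the stated equations. These solutions are unique because $\operatorname{Re}\zeta\ge0$. □

The limit equation has a maximum principle, although the discrete equations do not. In the next lemma all data lie in $H_0^1(G)$ and are supported in $\overline{Q(y,2/3)}$. The bounds are uniform over the limit operators.

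**Lemma 2.3.** *Consider a step from $(O,y)$ to $(\Omega_i,z)$, and write $\varphi=\varphi_{O,y}$.*

*(a) Let $0\le\zeta\le S$. Then $(\mathcal E(\zeta)\varphi)(\hat z)\ge c$, and the solution in $H_0^1(D)$ of $\mathcal L_\zeta u=1$ satisfies $u\ge c\varphi_{\Omega_i,z}$. If $e\ge0$ stays bounded in $H^1$ and $\|e\|_0\to0$, then $(\mathcal E(\zeta)e)(\hat z)\to0$.*

*(b) If $\|v\|_1\le1$ and $\xi\in\mathbb R$, then $|\mathcal E(\mathrm i\xi)v|\le C\,\mathcal E(0)\varphi$ on $Q(z,1)$.*

*(c) If $|v|\le g$, then $|\mathcal E(\mathrm i\xi)v|\le\big(1-c\min(\xi^2,1)\big)\,\mathcal E(0)g$ on $Q(z,1)$.*

*Proof.* (a) Suppose that $(\mathcal E(\zeta)\varphi)(\hat z)\to0$ for a sequence of coefficients. By Harnack's inequality the solutions tend weakly to zero in $H^1(D)$. Then $\varphi$ has zero trace on $\partial D$, contrary to Lemma 1.3(b).

The solution of $\mathcal L_\zeta u=1$ is nonnegative and satisfies $\|u\|_1\le C$ and $\int u\ge c$. Half of this mass lies in a fixed compact subset of $D$, and the weak Harnack inequality [14, Theorem 8.18] gives the lower bound.

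For the last assertion, take a sequence of coefficients and data, and let $u\in H_0^1(D)$ be a weak limit of the solutions. Caccioppoli's inequality $\int_D\chi^2|\nabla u|^2\le C\int_D u^2|\nabla\chi|^2$ passes to the limit. Take $\chi=\min(1,\operatorname{dist}(\cdot,\partial D)/t)$. By Hardy's inequality the right side tends to zero with $t$, so $u=0$. The solutions thus tend to zero in $L^2$, and by Harnack's inequality also at $\hat z$.

(b) We use the following comparison principle for finite sums with $g_0$ real. If $g_0+\operatorname{Re}\sum_{k\ge1}e^{\mathrm ikt}g_k\ge0$ for all real $t$, then

$$Z(t):=\mathcal E(0)g_0+\operatorname{Re}\sum_{k\ge1}e^{\mathrm ikt}\,\mathcal E(\mathrm ik\xi)g_k\ge0. \tag{10}$$

Indeed, $\xi\varrho\,\partial_tZ+\mathcal L_0Z=0$ in $D$, and $Z^-\in H_0^1(D)$. Test with $Z^-$ and integrate over a period to obtain $Z^-=0$. In particular, $|v|\le g$ implies $|\mathcal E(\mathrm i\xi)v|\le\mathcal E(0)g$.

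Put $u=\mathcal E(\mathrm i\xi)v$. The same argument on $\Omega_i\cap Q(z,\frac32)$ bounds $|u|$ by the solution $\tilde u$ of $\mathcal L_0\tilde u=0$ with boundary values $|u|$. Two applications of Caccioppoli's inequality give

$$\tilde u(\hat z)\le C\|u\|_{H^1(Q(z,3/2))}\le C(1+|\xi|)^{-1/2}\|u\|_{L^2(Q(z,2))} .$$

Let $\psi=\mathcal E(0)g$ with any $g\ge0$. Lemma 1.4 yields

$$\psi(\hat z)\,|u|\le C(1+|\xi|)^{-1/2}\|u\|_{L^2(Q(z,2))}\,\psi\qquad\text{on }Q(z,1). \tag{11}$$

As in (7), $\|u\|_0\le C\|v\|_1$. Taking $g=\varphi$ and using (a) proves (b).

(c) Here $|u|\le\psi\le C\psi(\hat z)$ on $Q(z,2)$. By (11) there is a constant $\Xi\ge1$ such that $|u|\le\psi/2$ on $Q(z,1)$ whenever $|\xi|\ge\Xi$.

For $0<|\xi|<\Xi$ we adapt Cramér's argument for characteristic functions. Put $k=\lceil\Xi/|\xi|\rceil$ and $v_k=g\,(v/g)^k$, with $v_k=0$ where $g=0$. This is a Lipschitz function of $(v,g)$ on the set $|v|\le g$. Hence $v_k\in H^1_0(G)$, and $|v_k|\le g$.

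The inequality $1-\operatorname{Re}w^k\le k^2(1-\operatorname{Re}w)$ holds for $|w|=1$, and by harmonicity for $|w|\le1$. Apply it to $w=e^{\mathrm it}v/g$, multiply by $g$, and use (10). On $Q(z,1)$ we obtain

$$k^2\big(\psi-\operatorname{Re}e^{\mathrm it}u\big)\ge\psi-|\mathcal E(\mathrm ik\xi)v_k|\ge\psi/2 .$$

Therefore $|u|\le(1-\frac1{2k^2})\psi$, and $k\le2\Xi/|\xi|$. □

We can now define a substitute for the nonnegative orthant. Given constants $\Lambda,\eta>0$, let $\mathcal C(O,y)$ consist of the real $v\in X_y$ for which some $t\ge0$ satisfies

$$\|v\|_1\le\Lambda t,\qquad \|(t\varphi_{O,y}-v)^+\|_0\le\eta t. \tag{12}$$

This is a convex cone. We say that $v$ has *depth* $\delta$ in a cone if the cone contains the ball of radius $\delta$ about $v$.

**Lemma 2.4.** *The constants $\Lambda,\eta,h_0$ can be chosen so that the following statements hold.*

*(a) The vector $I_h\varphi_{O,y}$ has depth $c$ in $\mathcal C(O,y)$, and $\int\varphi_{O,y}v\ge c\|v\|_1$ on this cone.*

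*(b) For every step, every $\zeta\in[0,S]$ and every $v\in\mathcal C(O,y)$, the vector $W(\zeta)v$ has depth $c\|v\|_1$ in $\mathcal C(\Omega_i,z)$.*

*(c) For $z$ and $D$ as in the definition of a step, and $\zeta\in[0,S]$, the vector $\theta_zB_D(\zeta)^{-1}f$ has depth $c$ in $\mathcal C(\Omega_i,z)$.*

*Proof.* Part (a) follows from (12) if $\Lambda$ is large, $\eta\le\frac12\|\varphi_{O,y}\|_0$, and $h$ is small.

For (b), consider first a limit problem and a function $v$ satisfying (12) with $t=1$. Put $e=(\varphi_{O,y}-v)^+$ and $\psi=\mathcal E(\zeta)(v+e)$. Since $v+e\ge\varphi_{O,y}$, we have $\psi\ge0$ and $\psi(\hat z)\ge c$. By Lemmas 2.3(a) and 1.4, if $\eta$ is small in terms of $\Lambda$, then $0\le\mathcal E(\zeta)e\le\psi/2$ on $Q(z,1)$.

Thus $u=\mathcal E(\zeta)v$ lies between $\psi/2$ and $\psi$ there. Lemma 1.4 provides a number $t\ge c$ such that

$$\theta_zu\ge t\varphi_{\Omega_i,z},\qquad \|u\|_{L^2(Q(z,1))}\le Ct .$$

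These constants do not depend on $\Lambda$ or $\eta$. If $v_h\rightharpoonup v$ and $\zeta_h\to\zeta$, then (5) and Lemma 2.2 give

$$\limsup\|W(\zeta_h)v_h\|_1\le C_1t,\qquad \|(t\varphi_{\Omega_i,z}-W(\zeta_h)v_h)^+\|_0\to0 ,$$

with $C_1$ independent of $\Lambda$ and $\eta$. By (6) and Lemma 2.3(a), the same two relations hold for $\theta_zB_D(\zeta_h)^{-1}f$, after enlarging $C_1$. Fix $\Lambda\ge2C_1$, and then fix $\eta$.

If (b) failed for all choices of $c$ and $h_0$, there would be a sequence with $h\to0$, vectors $v_h$ satisfying (12) with $t=1$, and $\|w_h\|_1\to0$, such that $W(\zeta_h)v_h+w_h$ lies outside the cone. Along a subsequence this contradicts the two relations above. Part (c) follows in the same way. □

The cones are closed, and by (a) they are pointed and have interior. We write $[-\psi,\psi]$ for the set of $g$ such that both $\psi\pm g$ lie in the cone, and $\mathcal C^*$ for the dual cone. Part (a) has three consequences which we use without further mention.

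- For $v_k$ in one cone, $\sum\|v_k\|_1\le C\|\sum v_k\|_1$.
- If $g\in[-\psi,\psi]$, then $\|g\|_1\le C\|\psi\|_1$.
- For any operator $K$ between two of these spaces, $\|K\|\le C\sup|\lambda(Kv)|$. The supremum is over unit $v$ in the first cone and unit $\lambda$ in the dual of the second.

## 3. Chains of local problems

A *chain* $\gamma$ of length $l\ge1$ is a sequence of $l$ steps for the same $\Omega_i$, each starting where the preceding one ends. Let $\mathcal C$ and $\mathcal C'$ be its first and last cones. Let $W_\gamma(\zeta)$ be the product of its operators, and put $W_\gamma=W_\gamma(0)$.

By Lemma 2.1 there is a Laurent expansion $W_\gamma(\zeta)=\sum_{j\in\mathbb Z}K_\gamma(j)e^{-jh^2\zeta}$, with real coefficients

$$K_\gamma(j)=\frac{h^2}{2\pi}\int_{|\xi|\le\pi/h^2}e^{jh^2(\tau+\mathrm i\xi)}\,W_\gamma(\tau+\mathrm i\xi)\,d\xi,\qquad|\tau|\le c_0. \tag{13}$$

The index $j$ will count sweeps.

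**Lemma 3.1.** *(a) For $v\in\mathcal C$, the vector $W_\gamma v$ has depth $c\|W_\gamma\|\|v\|_1$ in $\mathcal C'$. Also $\|W_\gamma\|\ge c^l$, and $\|W_\gamma W_{\gamma'}\|\ge c\|W_\gamma\|\|W_{\gamma'}\|$ for consecutive chains.*

*(b) There is a constant $\zeta_0>0$ such that $\lambda(W_\gamma(\zeta)v)\ne0$ for $|\zeta|\le2\zeta_0$ and all nonzero $v\in\mathcal C$ and $\lambda\in\mathcal C'^*$.*

*Proof.* (a) Let $\|v\|_1=\|w\|_1=1$ with $v\in\mathcal C$. By Lemma 2.4(b), the first operator $W$ of the chain satisfies $Ww\in C[-Wv,Wv]$. The later steps preserve this relation. Hence $\|W_\gamma\|\le C\|W_\gamma v\|_1$. Lemma 2.4(b), applied to the last step, gives the depth. The other assertions follow from this and Lemma 2.4(b).

(b) For a single step we have $c\|v\|_1\le\lambda(W(0)v)\le C\|v\|_1$ for $v$ in the cone and unit $\lambda$ in the dual cone. Cauchy's estimate gives $\|W(\zeta)-W(0)\|\le C|\zeta|$ near zero.

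Let $v=v'+\mathrm iv''\neq0$ with $v',v''$ in the cone. Then $\lambda(W(0)v)=a'\|v'\|_1+\mathrm ia''\|v''\|_1$ with $a',a''\in[c,C]$. As $\lambda$ varies, these numbers have modulus at least $c\|v\|_1$ and stay in a sector of opening $\pi/2-2\arctan(c/C)$.

For small $\zeta$, the numbers $\lambda(W(\zeta)v)$ are therefore nonzero and stay in a sector of opening $\pi/2$. By duality, some unimodular multiple of $W(\zeta)v$ has its real and imaginary parts in the next cone. Induction along the chain proves (b). □

**Lemma 3.2.** *There is a constant $c_1>0$ with the following property. For every $\xi_1\in(0,1]$ there are $\sigma,h_1,C'>0$, depending also on $\xi_1$, such that*

$$\|W_\gamma(\tau+\mathrm i\xi)\|\le C'(1+|\xi|)^{-2}e^{-c_1\xi_1^2l}\,\|W_\gamma\| \tag{14}$$

*for all chains, provided that $h\le h_1$, $|\tau|\le\sigma$ and $\xi_1\le|\xi|\le\pi h^{-2}$.*

*Proof.* Let $2c_1$ be the constant in Lemma 2.3(c). We claim that, for chains of a fixed length $m$ and for $h$ and $|\tau|$ small enough,

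$$\|W_\gamma(\tau+\mathrm i\xi)\|\le C_2e^{-2c_1\xi_1^2m}\|W_\gamma\|, \tag{15}$$

where $C_2$ is independent of $m$ and $\xi_1$.

Consider a sequence of violations with $h\to0$ and $\tau\to0$. By (5) and $\|W_\gamma\|\ge c^m$, the numbers $\xi$ stay bounded. Pass to a subsequence along which Lemma 2.2 applies, $\xi$ converges, and unit vectors attaining the norm on the left converge weakly.

Propagate this weak limit along the chain with parameter $\mathrm i\xi$, and propagate the function $\varphi_{O,y}$ of the first cone with parameter $0$. Let $u$ and $\psi$ be the two solutions in the last step, before multiplication by $\theta_z$. Use Lemma 2.3(b) in the first step and Lemma 2.3(c) in all others. This gives

$$|u|\le Ce^{-2c_1\xi_1^2m}\psi\qquad\text{on }Q(z,1).$$

By (5), the upper limit of the left side of (15) is at most $C\|u\|_{L^2(Q(z,1))}$. By Lemma 1.4 and weak lower semicontinuity,

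$$\|\psi\|_{L^2(Q(z,1))}\le C\|\theta_z\psi\|_1\le C\liminf\|W_\gamma\| .$$

None of these constants depends on $m$ or $\xi_1$. This is a contradiction if $C_2$ is large, and (15) follows.

Now choose $m$ so that $C_2e^{-c_1\xi_1^2m}$ is below the constant in the last inequality of Lemma 3.1(a). Cut an arbitrary chain into pieces of length $m$ and one piece of length between $1$ and $m$. Apply (15) to the former and (5) to the latter. □

The next lemma is the central one. The error made in each step is small but does not tend to zero, so it might be expected to accumulate along a chain. In fact the total defect of positivity decreases exponentially.

**Lemma 3.3.** *For every chain there is a set $\mathcal N\subseteq\mathbb Z$ such that $K_\gamma(j)\mathcal C\subseteq\mathcal C'$ for $j\notin\mathcal N$, and*

$$\sum_{j\in\mathcal N}\|K_\gamma(j)\|\le Ce^{-cl}\|W_\gamma\|,\qquad \sum_{j\in\mathbb Z}\|K_\gamma(j)\|\le Cl\,\|W_\gamma\|. \tag{16}$$

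*Proof.* Taking $\tau=\pm c_0$ in (13) gives

$$\|K_\gamma(j)\|\le C^lh^2e^{-c_0|j|h^2}\|W_\gamma\|. \tag{17}$$

For bounded $l$ we can thus take $\mathcal N=\mathbb Z$. Assume from now on that $l$ is large.

For unit $v\in\mathcal C$ and unit $\lambda\in\mathcal C'^*$, put

$$P(\zeta)=\frac{\lambda(W_\gamma(\zeta)v)}{\lambda(W_\gamma v)}=\sum_jp_je^{-jh^2\zeta}.$$

The denominator is comparable to $\|W_\gamma\|$. On $|\zeta|\le2\zeta_0$, the function $P$ has no zeros and $|P|\le C^l$. Put $\Phi=\log P$, with $\Phi(0)=0$. By the Borel–Carathéodory inequality, its first three derivatives are bounded by $Cl$ on $|\zeta|\le\zeta_0$.

*Variance.* Taylor's formula and (14) at $\mathrm i\xi_1$ give

$$-\tfrac12\Phi''(0)\xi_1^2-Cl\xi_1^3\le\log(CC')-c_1\xi_1^2l .$$

Fix $\xi_1\le\zeta_0/2$ so small that, for large $l$, this implies

$$\operatorname{Re}\Phi''(\zeta)\ge c_1l\qquad\text{for }|\zeta|\le2\xi_1. \tag{18}$$

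The quantities in Lemma 3.2 now depend only on $d$ and $\kappa$, and we take $h_0\le h_1$. Since $P(\tau)\ge e^{-Cl|\tau|}$, we can choose $\sigma\le\xi_1$ so small that

$$|P(\tau+\mathrm i\xi)|\le C(1+|\xi|)^{-2}e^{-cl}P(\tau)\qquad\text{for }|\tau|\le\sigma,\ \ \xi_1\le|\xi|\le\pi h^{-2}. \tag{19}$$

*Mean.* Put $\nu=-\Phi'(0)$. Let $\tilde P$ and $\tilde\nu$ be obtained by changing only $v$, or only $\lambda$. By Lemma 3.1(b), no positive combination of $P$ and $\tilde P$ vanishes on the disk. Hence $P/\tilde P$ omits $(-\infty,0]$, and its square root has positive real part. Carathéodory's inequality gives $|\nu-\tilde\nu|\le C$. So all the means lie within a constant of one number $\nu_0$. Define

$$\mathcal N=\{j:\ |jh^2-\nu_0|>c_1\sigma l/2\}.$$

*Positivity.* If $j\notin\mathcal N$, then by (18) there is $\tau\in[-\sigma,\sigma]$ with $\Phi'(\tau)=-jh^2$. Formula (13) becomes

$$p_j=\frac{h^2}{2\pi}\,e^{jh^2\tau}P(\tau)\int e^{-\mathrm i\xi\Phi'(\tau)}\frac{P(\tau+\mathrm i\xi)}{P(\tau)}\,d\xi .$$

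For $|\xi|\le\xi_1$, the logarithm of the integrand has real part at most $-c_1l\xi^2/2$. It differs from $-\Phi''(\tau)\xi^2/2$ by at most $Cl|\xi|^3$. Together with (19), this shows that the integral equals

$$\sqrt{2\pi/\Phi''(\tau)}+O(l^{-1}).$$

The first term is at least $cl^{-1/2}$, so $p_j>0$. This holds for all $v$ and $\lambda$, and therefore $K_\gamma(j)\mathcal C\subseteq\mathcal C'$.

*Tails.* For all $j$ and all $|\tau|\le\sigma$, formulas (13), (18) and (19) give

$$|p_j|\le Ch^2e^{jh^2\tau}P(\tau)\le Ch^2\exp\big(\tau(jh^2-\nu)+Cl\tau^2\big).$$

For $j\in\mathcal N$, take $\tau$ of sufficiently small constant modulus, with sign opposite to that of $jh^2-\nu_0$. Taking the supremum over $v$ and $\lambda$, we obtain

$$\|K_\gamma(j)\|\le Ch^2e^{-c|jh^2-\nu_0|}\|W_\gamma\| .$$

For the $O(lh^{-2})$ remaining indices take $\tau=0$. Summation gives (16). □

**Lemma 3.4.** *Let $\psi\in\mathcal C$, and let $g_j\in[-\psi,\psi]$ for $j\in\mathbb Z$. Suppose that $g_j$ is independent of $j$ for $j\le s$, where $s\ge0$ is an integer. Then*

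$$\sum_jK_\gamma(j)g_j\in\big(1+Ce^{-c(l+sh^2)}\big)\,[-W_\gamma\psi,\,W_\gamma\psi].$$

*Proof.* We have

$$W_\gamma\psi\pm\sum_jK_\gamma(j)g_j=\sum_jK_\gamma(j)(\psi\pm g_j).$$

By Lemma 3.3, this vector lies within $Ce^{-cl}\|W_\gamma\|\|\psi\|_1$ of $\mathcal C'$.

It also equals $W_\gamma(\psi\pm g_s)\pm\sum_{j>s}K_\gamma(j)(g_j-g_s)$. By (17), it therefore lies within $C^le^{-c_0sh^2}\|W_\gamma\|\|\psi\|_1$ of $\mathcal C'$.

Use the second bound if $l$ is at most a small multiple of $sh^2$, and the first otherwise. In either case the distance is at most $Ce^{-c(l+sh^2)}\|W_\gamma\|\|\psi\|_1$. Lemma 3.1(a) completes the proof. □

## 4. Block two-stage methods with overlap

We now obtain the contraction on which both convergence theorems rest. As in [11, Theorem 2.2], the weight is the solution for a positive right-hand side. Put

$$\psi_y=\theta_yA^{-1}f,\qquad Y_i=Y(\Omega_i,\Omega).$$

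Order intervals in $X_y$ now refer to $\mathcal C(\Omega,y)$. By Lemma 1.3(a), $N_i\theta_y=0$ unless $y\in Y_i$. If $o(z)=i$, then (2) implies that $\mathcal C(\Omega_i,z)=\mathcal C(\Omega,z)$, and that $|z-y|\ge\mu$ for all $y\in Y_i$.

**Theorem 4.1.** *There are $h_0$ and $C_0$, depending only on $d$ and $\kappa$, with the following property. Let the matrices be admissible, let (2) hold, and let $h\le h_0$. Let $s\ge0$ be an integer with $\mu+sh^2\ge C_0\log L$. Then each $\psi_y$ is interior to its cone, and there is $\omega_0<1$ such that*

$$\theta_z\sum_{j\ge0}R_i^jF_i^{-1}N_i\sum_{y\in Y_i}g_{y,j}\ \in\ \omega_0\,[-\psi_z,\psi_z]$$

*whenever $o(z)=i$, $g_{y,j}\in[-\psi_y,\psi_y]$, and $g_{y,j}$ is independent of $j$ for $0\le j<s$.*

*Proof.* *A system of local problems.* Fix $i\in\{0,\dots,q\}$ and $y\in\mathbb Z^d$. Let $\mathcal Z$ be the set of integer points $z\in\overline{\Omega_i}$ with $|z-y|\ge3$. For $z\in\mathcal Z$ put

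$$D_z=\begin{cases}\Omega_i\cap Q(z,3)&\text{if }|z-y|\ge6,\\ \Omega_i\cap Q(z,8)&\text{if }|z-y|\le5.\end{cases}$$

In both cases $Y(D_z,\Omega_i)\subseteq\mathcal Z$. Define an operator on $\prod_{z\in\mathcal Z}X_z$ by

$$(\mathcal W(\zeta)\mathbf v)_z=\sum_{z'\in Y(D_z,\Omega_i)}\theta_zE_{D_z}(\zeta)v_{z'} .$$

Its blocks are operators of steps. For $0\le\zeta\le S$ it preserves the product of the cones $\mathcal C(\Omega_i,z)$.

Let $u=B_{\Omega_i}(\zeta)^{-1}f$ and $\mathbf u=(\theta_zu)_z$. By Lemma 1.3(a),

$$(I-\mathcal W(\zeta))\mathbf u=\big(\theta_zB_{D_z}(\zeta)^{-1}f\big)_z. \tag{20}$$

The right side is interior to the product cone. If $\rho(\mathcal W(\zeta))$ were $1$, the Perron–Frobenius theorem for cones [3] would give a nonzero functional in the dual cone which annihilates the range of $I-\mathcal W(\zeta)$. This contradicts (20). The choice of $S$ gives $\rho(\mathcal W(S))\le\frac12$. By continuity,

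$$\rho(\mathcal W(0))<1. \tag{21}$$

Take $y$ far from $\Omega$ and solve (20) at $\zeta=0$ by the Neumann series. It follows that $\theta_zA_i^{-1}f$ has depth $c$ in $\mathcal C(\Omega_i,z)$ for every integer point $z\in\overline{\Omega_i}$. For $i=0$ this is the assertion about $\psi_z$.

*The stationary margin.* Let $o(z)=i$. Then

$$\psi_z-\sum_{y\in Y_i}\theta_zA_i^{-1}N_i\psi_y=\theta_zA_i^{-1}f .$$

Poincaré's inequality on $\Omega$ gives $\|\psi_z\|_1\le CL^{d/2+2}$. With $\delta=cL^{-d/2-2}$ we conclude that

$$(1-\delta)\psi_z-\sum_{y\in Y_i}\theta_zA_i^{-1}N_i\psi_y\in\mathcal C(\Omega,z). \tag{22}$$

*Expansion into chains.* Now let $y\in Y_i$ and $v\in X_y$. For imaginary $\zeta$ put $u=E_{\Omega_i}(\zeta)v$, which exists because $\rho(R_i)<1$. Let $z\in\mathcal Z$, and consider the nodes outside $D_z$ which are coupled to $D_z$. By Lemma 1.3(a), $u$ agrees at these nodes with $\sum_{z'\in Y(D_z,\Omega_i)}\theta_{z'}u$, plus $v$ if $|z-y|\le5$. Hence $\mathbf u=(\theta_zu)_z$ satisfies

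$$\mathbf u=\mathcal W(\zeta)\mathbf u+\mathbf w,\qquad w_z=\begin{cases}\theta_zE_{D_z}(\zeta)v&\text{if }|z-y|\le5,\\0&\text{otherwise.}\end{cases} \tag{23}$$

The nonzero entries of $\mathbf w$ come from steps starting at $(\Omega,y)$.

Norms are additive on the cones up to a constant. By (21) and Lemma 3.1(a), the sum of $\|W_\gamma\|$ over the chains in $\mathcal W(0)^l$ therefore decays geometrically in $l$. By the second bound in (16), we may iterate (23), and all the resulting series converge absolutely.

For $o(z)=i$ we also have $\theta_zu=\sum_{j\ge0}\theta_zR_i^jF_i^{-1}N_iv\,e^{-(j+1)h^2\zeta}$. Comparing coefficients gives, on $X_y$,

$$\theta_zR_i^jF_i^{-1}N_i=\sum_\gamma K_\gamma(j+1),\qquad \theta_zA_i^{-1}N_i=\sum_\gamma W_\gamma ,$$

and $\sum_\gamma K_\gamma(j)=0$ for $j\le0$. The sums run over the chains from $(\Omega,y)$ to $(\Omega_i,z)$ generated by (23). Each of them has length at least $\mu/8$.

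Put $g_{y,j}=g_{y,0}$ for $j<0$, and apply Lemma 3.4 to each chain with the sequence $g_{y,j-1}$. If $C_0$ is large, the factor in that lemma is at most $1+\delta$. Sum over $\gamma$ and $y$, and use (22). The assertion follows with $\omega_0=1-\delta^2$. □

## 5. Outer asynchronous two-stage methods

In the outer asynchronous method the data stay fixed during an update. Theorem 4.1 can thus be used with $s>0$.

**Theorem 5.1.** *Let the matrices be admissible, let (2) hold, and let $h\le h_0$. Suppose that $s(i,k)\ge s\ge1$ for all $i$ and $k$, and that*

$$\mu+sh^2\ge C_0\log L .$$

*Then the outer asynchronous Algorithm 1.2 converges for every initial vector and every schedule.*

*Proof.* The restrictions of $A^{-1}b$ form a fixed point of (3). The errors $e_k^{(i)}$ therefore satisfy (3) with $b=0$. Follow the starting vectors of block $i$ back to $k=0$. This gives

$$e_k^{(i)}=R_i^{\,j_*}e_0^{(i)}+\sum_{j<j_*}R_i^jF_i^{-1}N_i\sum_{y\in Y_i}\theta_y\,e^{(o(y))}_{r_{y,j}},\qquad r_{y,j}<k, \tag{24}$$

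where $j_*$ and $r_{y,j}$ depend on $i$ and $k$. Either $j_*=0$, or $j_*\ge s$ and $r_{y,j}$ is independent of $j$ for $j<s$. By the definition of a schedule, $j_*\to\infty$ as $k\to\infty$, and $r_{y,j}\to\infty$ for each fixed $j$.

Let $[v]_i$ be the least $t\ge0$ such that $\theta_zv\in t[-\psi_z,\psi_z]$ for all $z$ owned by $i$. This is a seminorm. Put $\varepsilon_k=\max_i[e_k^{(i)}]_i$. Theorem 4.1 and (24) give

$$\varepsilon_k\le\sup_{i,j}\,[R_i^je_0^{(i)}]_i+\omega_0\max_{r<k}\varepsilon_r .$$

Thus the sequence $\varepsilon_k$ is bounded. Let $\varepsilon$ be its upper limit.

Fix $j_0\ge s$, and apply Theorem 4.1 to the terms of (24) with $j<j_0$. We obtain

$$\varepsilon\le\omega_0\varepsilon+C'\max_i\sum_{j\ge j_0}\|R_i^j\|_2 ,$$

where $C'$ depends on the problem and the initial vector, but not on $j_0$. Since $\rho(R_i)<1$, letting $j_0\to\infty$ gives $\varepsilon=0$. Hence $\theta_ye_k^{(o(y))}\to0$ for every $y$, and (24) shows that $e_k^{(i)}\to0$. □

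The following example shows that the logarithm is needed. Let $d=1$, let $m$ be odd, and put $p_i=imh$ for $0\le i\le q+1$. Discretize $-u''$ on $(0,p_{q+1})$ by quadratic elements of length $h$. Let $\Omega_i=(p_{i-1},p_{i+1})$, and use damped Jacobi with $F_i=2\operatorname{diag}A_i$.

The stencils of $3hA$ are $(1,-8,14,-8,1)$ at vertices and $(-8,16,-8)$ at midpoints. The matrices are admissible with an absolute constant $\kappa$. Take $1/h$ and $mh\ge7$ to be odd integers, and assign each integer point to a nearest $p_i$ with $1\le i\le q$. Then (2) holds with $\mu=mh/2$.

**Theorem 5.2.** *In this example let $q\ge6^m$ and $s(i,k)=m$. Then the outer asynchronous method has unbounded iterates for some initial vector and some schedule.*

*Proof.* Take $b=0$. Block $i$ receives only the value of block $i-1$ at $p_{i-1}$ and the value of block $i+1$ at $p_{i+1}$. Call the value of block $i$ at $p_i$ its message.

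Let $k_j$ be the entry of $R_i^jF_i^{-1}N_i$ which links either received value to the message. Linear functions satisfy the homogeneous discrete equation, so $\sum_jk_j=\frac12$.

A sweep carries information over a distance of at most $h$. This distance is attained only between adjacent vertices, with weight $-1/28$. Hence $k_j=0$ for $j<m-1$, and $k_{m-1}=-28^{-m}$. Put $a_t=\sum_{tm\le j<(t+1)m}k_j$. Then $a_0=-28^{-m}$, and

$$\Gamma:=\sum_t|a_t|\ge\tfrac12+2\cdot28^{-m}.$$

For odd $m$ and $q\ge6^m$ we obtain

$$2\Gamma\cos\frac\pi{q+1}\ge(1+4\cdot28^{-m})\Big(1-\frac{\pi^2}{2(q+1)^2}\Big)>1. \tag{25}$$

We construct the schedule in phases. Each phase leaves two iterates of every block, labelled $+$ and $-$. Let $d_i$ be the difference of their messages, and put $d_0=d_{q+1}=0$.

Start with the messages $w_i=\sin(\pi i/(q+1))$. Let every processor perform many updates while reading the initial iterates. Its message approaches $w_i\cos(\pi/(q+1))$. We thus obtain pairs with all $d_i>0$.

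In each later phase, every processor performs two long runs of updates, always continuing from its own latest iterate. Consider a sweep of the first run which is followed by $j$ further sweeps in that run. In this sweep the processor reads its neighbors' $+$ iterates from the preceding phase if $a_{\lfloor j/m\rfloor}\ge0$, and their $-$ iterates otherwise. In the second run the labels are exchanged. The data are constant during each update, as required.

The final iterates of the two runs form the new pair. As the lengths of the runs increase, the new difference tends to $\Gamma(d_{i-1}+d_{i+1})$. By (25), sufficiently long runs multiply $\min_id_i/w_i$ by at least a fixed factor greater than one. Each phase is finite and reads nothing older than the preceding phase. We have therefore constructed a schedule, and the messages are unbounded. □

For fixed $h\le h_0$ and $q=6^m$, both $\mu$ and $sh^2$ are proportional to $m$, and $\log L$ is of order $m$. So $\log L$ cannot be replaced by $o(\log L)$ in Theorem 5.1.

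## 6. Totally asynchronous two-stage methods

When the data may change at every sweep, only the overlap remains available.

**Theorem 6.1.** *Let the matrices be admissible, let $h\le h_0$, and let (2) hold with*

$$\mu\ge C_0\log L .$$

*Then the totally asynchronous Algorithm 1.2 converges for every initial vector, every schedule, and all numbers of inner iterations $s(i,k)\ge1$.*

*Proof.* Formula (24) still holds, but $r_{y,j}$ may now change with every $j$. Repeat the proof of Theorem 5.1, using Theorem 4.1 with $s=0$. □

**Theorem 6.2.** *In the example of Sect. 5, let $q\ge6^m$, and let the numbers $s(i,k)\ge1$ be prescribed arbitrarily. Then the totally asynchronous method has unbounded iterates for some initial vector and some schedule.*

*Proof.* The construction for Theorem 5.2 prescribes which iterate is read in each sweep. In the totally asynchronous model this prescription can be followed however the sweeps are grouped into updates. □

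Thus the order of the overlap in Theorem 6.1 is optimal, however many inner iterations are performed. Combining Theorems 5.1 and 6.2 separates the two models.

**Corollary 6.3.** *In the example of Sect. 5, fix $h\le h_0$ and $m=7/h$. Let $q\ge6^m$, and let all $s(i,k)\ge C_0h^{-2}\log L$. Then the outer asynchronous method converges for every schedule, while the totally asynchronous method with the same splittings and the same numbers of inner iterations diverges for some schedule and initial vector.*
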